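\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title[$U$-statistics under strong mixing]{$U$-statistics and their bootstrap under strong mixing: The role of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For absolutely regular data, the central limit theorem and the block bootstrap for $U$-statistics hold at the mixing rate needed for the sample mean. Under strong mixing, the known results for general kernels require faster rates, and their proofs depend on the dimension. We show that the rate for the mean suffices under strong mixing too, for kernels of any degree and in every finite dimension. It is enough that the kernel can be resolved to accuracy $\varepsilon$ by a partition with $\exp(o(\log^2(1/\varepsilon)))$ cells. This condition is optimal: with $O$ in place of $o$, no polynomial mixing rate suffices, even for bounded Lipschitz kernels. The main tool is a new maximal inequality for strongly mixing sequences.
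\end{abstract}

\maketitle

\section{Introduction}

Confidence intervals for a parameter of a time series usually combine a central limit theorem with a bootstrap, which takes care of the unknown long run variance. For a nonlinear statistic both steps rest on a linearization, so one wants to know how much dependence the linearization tolerates.

Let $(X_i)_{i\in\Z}$ be a stationary sequence with values in a measurable space and with marginal distribution $F$. For a symmetric measurable kernel $h$ of degree $m$, the $U$-statistic is
\[
U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}).
\]
Following Hoeffding \cite{hoef}, we write
\[
U_n(h)=\theta+\frac mn\sum_{i=1}^nh_1(X_i)+U_n(R),
\]
where $\theta=\int h\,dF^m$, $h_1(x)=\int h(x,\cdot)\,dF^{m-1}-\theta$ and $R=h-\theta-\sum_{r=1}^mh_1(x_r)$.

We consider two bootstrap versions. Fix a block length $l\ge m$ and put $b=[n/l]$. Take either the $n$ circular blocks $\{i,\dots,i+l-1\}$ (modulo $n$) or the $b$ nonoverlapping blocks $\{(i-1)l+1,\dots,il\}$, and draw $b$ of them with replacement. Sharipov, Tewes and Wendler \cite{stw} proposed to calculate the $U$-statistic on each drawn block and to average these $b$ values. We denote this average by $U_n^{*}(h)$. The plug-in version $U_n^{**}(h)$, studied by Dehling and Wendler \cite{dw}, is the $U$-statistic of the $bl$ concatenated observations. The symbols $P^\star$, $E^\star$, $\Var^\star$ refer to the distribution given the data.

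Suppose that moments of order $2+\delta$ exist and that the mixing coefficients are $O(k^{-\rho})$. The linear part is asymptotically normal under strong mixing if
\begin{equation}\label{rate}
\rho>\frac{2+\delta}{\delta}
\end{equation}
(Ibragimov \cite{ibra}), and this exponent cannot be lowered (Davydov \cite{davy}, Doukhan, Massart and Rio \cite{dmr1}). Under absolute regularity the same rate suffices for $U$-statistics, see Yoshihara \cite{yosh} for the central limit theorem and \cite{dw,stw} for the bootstrap. Under strong mixing, \cite{dw} and \cite{stw} treat $m=2$ and assume a continuity condition on $h$, a finite moment $E|X_1|^\gamma$ and
\begin{equation}\label{oldrate}
\rho>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}.
\end{equation}
Even for bounded data and kernels this means $\rho>3/2$ instead of $\rho>1$. The proofs use the coupling of Bradley \cite{brad1} for real random variables. Such couplings get worse as the dimension grows and do not exist in infinite dimension (Dehling \cite{deh}). Fischer, Fried and Wendler \cite{ffw} treat bounded kernels of higher degree. Giraudo \cite{gira} recently proved limit theorems for every degree under absolute regularity and raised the question of a version involving only the strong mixing coefficients. Tewes, Politis and Nordman \cite{tpn} showed that resampling block statistics works under any strong mixing rate, but they take asymptotic normality and a uniform integrability condition as hypotheses.

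The aim of this paper is to determine what strong mixing really costs. In finite dimension it costs nothing: under a weak continuity condition, \eqref{rate} implies the central limit theorem and the consistency of both bootstraps, for every degree and all block lengths with $l\to\infty$, $l/n\to0$. This remains true in infinite dimension as long as the entropy of the kernel is $o(\log^2(1/\varepsilon))$. At the order $\log^2(1/\varepsilon)$ it fails for every polynomial mixing rate.

We do not use coupling. Instead we show that the maximum of $N$ centered sums of $n$ bounded terms is of order at most
\begin{equation}\label{maxintro}
\sqrt n\,\exp\big(C\sqrt{\log N}\big)
\end{equation}
as soon as $\rho>1$, whereas moment inequalities and a union bound give a power of $N$. The reason is that the sets of sums which are large on two distant blocks are almost disjoint. The counterexample is a random walk on flags of subspaces over a finite field. It also shows that \eqref{maxintro} is optimal up to the constant $C$.

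The theorems are stated in Section 2. Section 3 contains examples, and the proofs follow in Section 4.

\section{Main results}

The strong mixing coefficients are
\[
\alpha(k)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\big\}.
\]
Given a finite measurable partition of the state space, we call a product of $m$ of its cells a \emph{box}. Let $N(\varepsilon)$ be the smallest size of a partition for which the boxes with $\sup h-\inf h>\varepsilon$ have total $F^m$-measure at most $\varepsilon$. This number depends only on $h$ and $F$. For the usual kernels on $\R^d$, continuous or not, it is bounded by a power of $1/\varepsilon$ (see Section 3). We put $\sigma^2=m^2\sum_{k\in\Z}\Cov(h_1(X_0),h_1(X_k))$.

\begin{theorem}\label{theo1}
Assume that the following conditions hold for some $\delta>0$:
\begin{itemize}
\item[(A1)] $\int|h|^{2+\delta}dF^m<\infty$ and $\sup_{i_1,\dots,i_m\in\Z}E|h(X_{i_1},\dots,X_{i_m})|^{2+\delta}<\infty$,
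\item[(A2)] $\alpha(k)=O(k^{-\rho})$ for some $\rho>\frac{2+\delta}{\delta}$,
\item[(A3)] $\log N(\varepsilon)=o(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.
\end{itemize}
Then $nEU_n(R)^2\to0$. Consequently $n\Var\,U_n(h)\to\sigma^2$, and $\sqrt n(U_n(h)-\theta)$ converges in distribution to the centered normal law with variance $\sigma^2$.
\end{theorem}

\begin{theorem}\label{theo2}
Assume (A1)--(A3), $\sigma^2>0$, $l\to\infty$ and $l/n\to0$. Let $\tilde U_n$ be $U_n^*(h)$ or $U_n^{**}(h)$, with circular or nonoverlapping blocks. Then $\Var^\star[\sqrt{bl}\,\tilde U_n]\to\sigma^2$ and
\[
d_n:=\sup_{x\in\R}\Big|P^\star\big[\sqrt{bl}(\tilde U_n-E^\star\tilde U_n)\le x\big]-P\big[\sqrt n(U_n(h)-\theta)\le x\big]\Big|\to0
\]
in probability.
\end{theorem}

For bounded kernels, $\rho>1$ is thus enough. Condition (A1) is the moment condition of \cite{stw}, with coinciding indices included, as they occur in the plug-in bootstrap. Condition (A3) takes the place of the $\mathcal P$-Lipschitz-continuity used in \cite{dw,stw}. The latter involves the joint distributions of the process, and we do not claim that it implies (A3). The next theorem shows that the order in (A3) is the right one.

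\begin{theorem}\label{theo3}
For every $\rho>1$ and $\eta\in(0,1/4)$ there are a stationary sequence $(X_i)$ in $\ell^2$ and a bounded symmetric Lipschitz kernel $h$ of degree two such that
\begin{itemize}
\item $\alpha(k)\le k^{-\rho}$ for all $k\ge1$, and $\sigma^2=1$,
\item the $j$-th coordinate of $X_0$ is bounded by $Ce^{-c\sqrt j}$ for some $C,c>0$,
\item $\log N(\varepsilon)=O(\log^2(1/\varepsilon))$,
\end{itemize}
but along a subsequence $P\big[U_n(h)-\theta\ge n^{-\eta}/3\big]\to1$. Along this subsequence $d_n\to1$ in probability, for all four bootstrap versions and any block lengths $2\le l\le n$.
\end{theorem}

Lipschitz kernels are $\mathcal P$-Lipschitz-continuous. So Theorem 2.2 of \cite{stw}, which is formulated for separable linear spaces, does not hold in that generality.

Our method also applies to empirical processes. Let $N_{[\,]}(\varepsilon)$ be the smallest number of brackets $\{f:u\le f\le v\}$ with $\int(v-u)\,dF\le\varepsilon$ that cover a class $\mathcal F$ of measurable functions.

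\begin{theorem}\label{theo4}
Assume (A2) and that
\begin{itemize}
\item $\mathcal F$ has an envelope in $L^{2+\delta}(F)$,
\item $\log N_{[\,]}(\varepsilon)=o(\log^2(1/\varepsilon))$.
\end{itemize}
Then $\big(n^{-1/2}\sum_{i=1}^n(f(X_i)-\int f\,dF)\big)_{f\in\mathcal F}$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.
\end{theorem}

In the bracketing theorem of Andrews and Pollard \cite{ap}, the required mixing exponent grows with the exponent of the bracketing numbers. A rate that does not depend on the dimension was known for multivariate empirical distribution functions (Rio \cite[Chapter 7]{rio}) and under absolute regularity (Doukhan, Massart and Rio \cite{dmr2}).

\section{Examples}

\subsection{Finite dimension}
Let $X_0\in\R^d$ with $E|X_0|^\gamma<\infty$ for some $\gamma>0$. Suppose that $h$ satisfies a variation condition in the sense of Denker and Keller \cite{dk}: for some $c>0$ and all small $t$,
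\[
\int\sup_{|y-x|\le t}|h(y)-h(x)|\,dF^m(x)\le Ct^c .
\]
Divide $[-L,L]^d$ into cubes of side about $t$ and add the complement as one cell. By Markov's inequality, the boxes on which $h$ oscillates by more than $\varepsilon$ have measure $O(L^{-\gamma}+t^c/\varepsilon)$. The choice $L=\varepsilon^{-2/\gamma}$, $t=\varepsilon^{3/c}$ gives $\log N(\varepsilon)=O(\log(1/\varepsilon))$. The same kind of partition works for locally H\"older continuous kernels whose H\"older constants grow polynomially.

This covers the sample variance, Gini's mean difference and the distance covariance. It also covers the correlation integral, with kernel $1\{|x-y|\le t_0\}$, if the distribution function of $|x-y|$ under $F^2$ is H\"older continuous at $t_0$. In contrast to \eqref{oldrate}, the mixing condition involves neither $\gamma$ nor $d$ nor the H\"older exponent.

\subsection{Functional data}
Let $X_0$ be square integrable in a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and let $h$ be Lipschitz. Suppose that $j^{-1}\log\lambda_j\to-\infty$. Then $o(\log(1/\varepsilon))$ principal components approximate $X_0$ within $\varepsilon^2$, outside an event of probability $\varepsilon^2$. Dividing their range into cubes as above gives (A3). On the other hand, Theorem \ref{theo3} shows that a decay like $e^{-c\sqrt j}$ is not sufficient. In particular no polynomial decay of the eigenvalues is sufficient.

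\section{Proofs of the theorems}

\subsection{Preliminary results}
We write $\mu f=\int f\,d\mu$. Norms $\|\cdot\|_s$ of functions and kernels are taken with respect to $F$ and its powers. Constants $C,c>0$ may change from line to line. Throughout, $q=1+\rho$.

\begin{lemma}\label{lem1}
Let $\xi$ and $\zeta$ be measurable with respect to $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge k)$, respectively.
\begin{enumerate}
\item (Davydov, see \cite[Chapter 1]{rio}) For $s>2$, $|\Cov(\xi,\zeta)|\le8\alpha(k)^{1-2/s}\|\xi\|_s\|\zeta\|_s$.
\item If $\xi,\zeta\ge0$, then $|\Cov(\xi,\zeta)|\le\alpha(k)\|\xi\|_\infty\|\zeta\|_\infty$.
\item (Dehling and Philipp \cite{dp}) If $\xi,\zeta$ take values in the unit ball of a separable Hilbert space, then $|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le10\alpha(k)$.
\end{enumerate}
\end{lemma}

Part (2) follows by integrating over level sets.

\begin{lemma}\label{lem2}
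(Ibragimov \cite{ibra}, Lahiri \cite[Theorems 3.1 and 3.2]{lahi}) Let $Ff=0$, $\|f\|_{2+\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. Put $v=\sum_{k\in\Z}\Cov(f(X_0),f(X_k))$. Then $n^{-1/2}\sum_{i\le n}f(X_i)$ is asymptotically normal with variance $v$, and its variance tends to $v$. If $v>0$, $l\to\infty$ and $l/n\to0$, the same holds in probability for the conditional law and variance of the circular or nonoverlapping block bootstrap sum, centered at its conditional mean and divided by $\sqrt{bl}$.
\end{lemma}

The next lemma is the maximal inequality. The splitting into one large block and pairs of large blocks is in the spirit of the Hoffmann-J{\o}rgensen inequality.

\begin{lemma}\label{lem3}
Let $\alpha(k)\le Ak^{-\rho}$ with $A\ge1$ and $\rho>1$. Let $s>2\rho/(\rho-1)$ and $1/q<a<1/2$. There is a constant $C=C(A,\rho,s,a)$ with the following property. Let $f_1,\dots,f_N$, $N\ge2$, be bounded by $B$, and put $K=\exp(C\sqrt{\log N})$. Then for all $n\ge1$ and $\lambda>0$, with probability at least $1-\lambda^{-q}$,
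\[
\Big|\sum_{i=1}^n(f_j(X_i)-Ff_j)\Big|\le\min\{\lambda K\sqrt n,\,n\}\|f_j\|_s+\lambda KBn^a\qquad\text{for all }j\le N.
\]
\end{lemma}

\begin{proof}
For an interval $I\subset\Z$ let $S_I(f)=\sum_{i\in I}(f(X_i)-Ff)$. Since $\rho(1-2/s)>1$, Lemma \ref{lem1}(1) gives a constant $C_0\ge1$ with
\begin{equation}\label{var}
ES_I(f)^2\le C_0|I|\,\|f\|_s^2 .
\end{equation}
Fix $u\in\{0,1\}$. The two values correspond to the two terms of the minimum. Define a random vector $Y_I\in[0,\infty)^N$ by
\[
Y_I(j)=\frac{\big(|S_I(f_j)|-u|I|\,\|f_j\|_s\big)_+}{Bn^a+(1-u)\sqrt n\|f_j\|_s}.
\]
It is subadditive in $I$, and $Y_I(j)\le2|I|n^{-a}$. For $p\ge q$ put
\[
|y|_p=\Big(\frac1N\sum_{j=1}^N|y(j)|^p\Big)^{1/p},\qquad \varphi(k)=\max_{|I|\le k}\big\|\,|Y_I|_p\big\|_q .
\]
We will show that $\varphi(n)\le C^p$. Then $\|\max_jY_{[1,n]}(j)\|_q\le N^{1/p}C^p$, and the lemma follows from Markov's inequality with $p=\max\{q,\sqrt{\log N}\}$.

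Choose an integer $M$ with $3M^{1/q}+3\le M^a/2$, and set
\[
r=M^{-2},\qquad\tau=r^{p+2q}/2,\qquad L=(C_0/\tau)^{1/2},\qquad k_0=\lceil10A/\tau\rceil .
\]
Then $L^2$ and $k_0$ are at most $C^p$. If $n\le k_0$, we have $\varphi(n)\le2k_0$. So let $k_0\le k\le n$.

\emph{Two distant intervals.} Let $I,J$ have length at most $k$ and distance at least $k$. Put $t=L^2(k/n)^a$. By \eqref{var}, $|S_I(f_j)|\le L\sqrt{|I|}\,\|f_j\|_s$ with probability at least $1-\tau$. This inequality implies $Y_I(j)\le t$. For $u=0$ this holds because $a<1/2$, and for $u=1$ because $L\sqrt{|I|}\le|I|+L^2$ and $\|f_j\|_s\le B$. Hence
\[
P[Y_I(j)>t]\le\tau\qquad\text{for every }j,
\]
and likewise for $J$.

Let $G$ and $H$ be the vectors $(Y_I-t)_+^{p/2}$ and $(Y_J-t)_+^{p/2}$, each divided by its norm $|\cdot|_2$, where $0/0=0$. By the Cauchy--Schwarz inequality $(EG(j))^2\le\tau EG(j)^2$. Thus $|EG|_2^2\le\tau$, and in the same way $|EH|_2^2\le\tau$. Lemma \ref{lem1}(3) now shows that the overlap $O=\langle G,H\rangle\ge0$ satisfies
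\begin{equation}\label{overlap}
EO\le\tau+10\alpha(k)\le r^{p+2q}.
\end{equation}
Write $\xi=|Y_I|_p$, $\zeta=|Y_J|_p$ and $\varphi=\varphi(k)$. A minimum is at most the geometric mean, so the coordinatewise minimum satisfies $|Y_I\wedge Y_J|_p\le t+O^{1/p}\sqrt{\xi\zeta}$. It also satisfies $|Y_I\wedge Y_J|_p\le\xi\wedge\zeta$. Therefore
\[
|Y_I\wedge Y_J|_p\le t+r\sqrt{\xi\zeta}+\frac\varphi r\,1\{O>r^p\}+\xi\,1\{\zeta>\varphi/r\}.
\]
The second term has $L^q$-norm at most $r\varphi$. By \eqref{overlap}, so has the third. For the fourth, Lemma \ref{lem1}(2) gives
\[
E\xi^q1\{\zeta>\varphi/r\}\le\varphi^qr^q+\alpha(k)(2kn^{-a})^q .
\]
As $k\alpha(k)^{1/q}\le Ak^{1/q}\le Ak^a$, we arrive at
\begin{equation}\label{pair}
\big\|\,|Y_I\wedge Y_J|_p\big\|_q\le3r\varphi(k)+(L^2+2A)(k/n)^a .
\end{equation}

\emph{Recursion.} Split an interval $I$ of length at most $Mk$ into consecutive intervals $I_1,\dots,I_M$ of length $k$, where the last ones may be shorter or empty. In each coordinate, separate the largest term and its two neighbours from the others. This gives
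\[
Y_I\le3\max_iY_{I_i}+\sum_{|i-i'|\ge2}Y_{I_i}\wedge Y_{I_{i'}} .
\]
Since $p\ge q$, we have $|\max_iY_{I_i}|_p\le(\sum_i|Y_{I_i}|_p^q)^{1/q}$, whose $L^q$-norm is at most $M^{1/q}\varphi(k)$. With \eqref{pair} and the choice of $M$,
\[
\varphi(Mk)\le\tfrac12M^a\varphi(k)+M^2(L^2+2A)(k/n)^a .
\]
So $\psi(k)=\varphi(k)(n/k)^a$ satisfies $\psi(Mk)\le\psi(k)/2+M^2(L^2+2A)$ for $k_0\le k\le n$, and $\psi(k_0)\le2k_0$. For the first $k=M^ik_0$ with $k\ge n$ we obtain $\psi(k)\le2k_0+2M^2(L^2+2A)$. Hence $\varphi(n)\le M^a\psi(k)\le C^p$.
\end{proof}

To cover circular blocks, we call a set of $n$ integers an \emph{$n$-block} if it is a union of at most two intervals. Let $\mu_1,\dots,\mu_m$ be the empirical distributions of the observations in arbitrary, possibly overlapping, $n$-blocks. Put
\[
\mu=\mu_1\otimes\dots\otimes\mu_m,\qquad Z_n(g)=\sqrt n\,(\mu-F^m)g .
\]
All bounds on $Z_n$ below are uniform in the choice of the blocks.

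\begin{lemma}\label{lem4}
Under the assumptions of Lemma \ref{lem3}, let $g$ be constant on the boxes of a partition with at most $N$ cells, $N\ge2$, and let $|g|\le B$. Then, with probability at least $1-\lambda^{-q}$,
\[
|Z_n(g)|\le\lambda\exp\big(C\sqrt{\log N}\big)\big(\|g\|_s+Bn^{a-1/2}\big),
\]
where $C$ now also depends on $m$.
\end{lemma}

\begin{proof}
Let $\mathcal G_m=\{g\}$. Given a family $\mathcal G_i$ of functions of $i$ variables, let $\mathcal G_{i-1}$ consist of the functions
\[
y\mapsto Fg'(y,\cdot)\qquad\text{and}\qquad y\mapsto\|g'(y,\cdot)\|_s,\qquad g'\in\mathcal G_i .
\]
All these functions are constant on products of cells, are bounded by $B$ and have $L^s$-norm at most $\|g\|_s$. Together they have at most $N^{2m}$ different sections $f=g'(y,\cdot)$. Apply Lemma \ref{lem3} to these sections on each of the at most $2m$ intervals. After enlarging the constant in $K$, we have with probability at least $1-\lambda^{-q}$
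\[
|(\mu_i-F)f|\le v\|f\|_s+w\qquad\text{for all }i\text{ and all sections }f,
\]
where $v=\min\{\lambda K/\sqrt n,1\}$ and $w=\lambda KBn^{a-1}$.

Let $\Delta_i=\max_{g'\in\mathcal G_i}|(\mu_1\otimes\dots\otimes\mu_i-F^i)g'|$ and $\Delta_0=0$. Writing $\mu_i=F+(\mu_i-F)$ in the last variable, we get
\[
\Delta_i\le\Delta_{i-1}+v(\|g\|_s+\Delta_{i-1})+w\le2\Delta_{i-1}+v\|g\|_s+w .
\]
Hence $\Delta_m\le2^m(v\|g\|_s+w)$.
\end{proof}

\subsection{Proof of Theorem \ref{theo1}}
For a kernel $g$ let $\omega_n(g)$ be the supremum of $E(\mu g)^2$ over all choices of $m$ $n$-blocks. We will prove that
\begin{equation}\label{core}
n\,\omega_n(R)\to0 .
\end{equation}
If all blocks equal $\{1,\dots,n\}$, then $\|U_n(R)-\mu R\|_2=O(1/n)$ by (A1). So the theorem follows from \eqref{core} and Lemma \ref{lem2}.

\emph{Choice of constants.} By (A2) we can choose $s$ with $2\rho/(\rho-1)<s<2+\delta$. Let $\kappa=(2+\delta)/s-1>0$. The inequality in (A2) is equivalent to $q\delta/(1+\delta)>2$. So we can choose $\eta>0$ and $a$ such that
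\begin{equation}\label{const}
\frac1q<a<\frac{1-\vartheta}2,\qquad\text{where }\vartheta=\frac{(1+\eta)^2}{1+\delta}.
\end{equation}

\emph{Approximation.} For $j\ge1$ take a partition that attains $N(2^{-(2+\delta)j})$. On each of its boxes let $g_j^-$ and $g_j^+$ be the infimum and the supremum of $(h\wedge2^j)\vee(-2^j)$. Then
\begin{equation}\label{brack}
\begin{gathered}
|h-g_j^-|\le g_j^+-g_j^-+|h|1\{|h|>2^j\},\qquad F^m(g_j^+-g_j^-)\le3\cdot2^{-(1+\delta)j},\\
\|g_j^+-g_j^-\|_s+\|h-g_j^-\|_s\le C2^{-\kappa j}.
\end{gathered}
\end{equation}
For $J\ge i\ge1$ it follows that
\[
|Z_n(h-g_i^-)|\le\sum_{j=i}^{J-1}|Z_n(g_{j+1}^--g_j^-)|+|Z_n(g_J^+-g_J^-)|+W,
\]
where
\[
W=2\sqrt n\,F^m(g_J^+-g_J^-)+\sqrt n\,(\mu+F^m)\big(|h|1\{|h|>2^J\}\big).
\]
By (A1) and \eqref{brack}, $EW\le C\sqrt n\,2^{-(1+\delta)J}$.

By (A3), the common refinement of the partitions number $j$ and $j+1$ has $\exp(o(j^2))$ cells. The exponential factor in Lemma \ref{lem4} is therefore $2^{o(j)}$. We apply this lemma to the term with index $j$, with $j\lambda$ in place of $\lambda$. With probability at least $1-C\lambda^{-q}$, the terms other than $W$ add up to at most
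\[
C\lambda\sum_{j=i}^Jj\,2^{o(j)}\big(2^{-\kappa j}+2^jn^{a-1/2}\big)\le C\lambda\big(2^{-\kappa i/2}+2^{(1+\eta)J}n^{a-1/2}\big).
\]
Consequently, for all $x>0$ and $J\ge i$,
\begin{equation}\label{tail}
P\big[|Z_n(h-g_i^-)|>x\big]\le\frac C{x^q}\big(2^{-\kappa i/2}+2^{(1+\eta)J}n^{a-1/2}\big)^q+\frac{C\sqrt n}{x\,2^{(1+\delta)J}} .
\end{equation}

Let $J$ be the smallest integer with $2^{(1+\delta)J}\ge(\sqrt n\max\{x,1\})^{1+\eta}$. If $n$ is large, depending only on $i$, then $J\ge i$. Moreover $2^{(1+\eta)J}\le C(\sqrt n\max\{x,1\})^\vartheta$. By \eqref{const} we have $\vartheta/2+a-1/2<0$ and $q(1-\vartheta)>2$. So the right side of \eqref{tail} is at most
\[
C(2^{-ci}+n^{-c})\,x^{-2-c}\quad(x\ge1),\qquad C(2^{-ci}+n^{-c})\,x^{-q}\quad(x<1).
\]
We integrate against $2x\,dx$, bounding the probability by $1$ near $x=0$, and obtain
\begin{equation}\label{approx}
\lim_{i\to\infty}\limsup_{n\to\infty}\ \sup\|Z_n(h-g_i^-)\|_2=0,
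\end{equation}
where the supremum is over the blocks.

\emph{Linearization.} Expand $\mu=\bigotimes_r(F+(\mu_r-F))$, and let $L_n(g)$ be the part of $Z_n(g)$ formed by the terms with exactly one factor $\mu_r-F$. Then $Z_n(h)-L_n(h)=\sqrt n\,\mu R$. By \eqref{var},
\[
\|L_n(h-g_i^-)\|_2\le C\|h-g_i^-\|_s\le C2^{-\kappa i}.
\]
For fixed $i$, the kernel $g_i^-$ is a finite linear combination of indicators of boxes. Hence
\[
|Z_n(g_i^-)-L_n(g_i^-)|\le C_i\sqrt n\,T^2,\qquad T=\max_{r,A}|\mu_r(A)-F(A)|\le1,
\]
where $A$ runs through the cells of the $i$-th partition. Take $2<q'<\min\{q,4\}$. By Lemma \ref{lem3}, $ET^4\le ET^{q'}\le C_in^{-q'/2}$, so $\|\sqrt n\,T^2\|_2\to0$. Together with \eqref{approx}, this proves \eqref{core}. \qed

\subsection{Proof of Theorem \ref{theo2}}
Let $g$ be a symmetric kernel for which the second moments of $g(X_{i_1},\dots,X_{i_m})$ are uniformly bounded. We claim that
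\begin{equation}\label{boot}
E\Var^\star U_n^*(g)+E\Var^\star U_n^{**}(g)\le\frac Cb\big(\omega_l(g)+l^{-2}\big).
\end{equation}
Let $\nu_1,\dots,\nu_b$ be the empirical distributions of the drawn blocks. They are conditionally independent, and each belongs to an $l$-block chosen independently of the data.

The $U$-statistic of the first drawn block differs from $\nu_1^mg$ by $O(1/l)$ in $L^2$. Since $U_n^*(g)$ is the mean of $b$ conditionally independent copies of it, the bound for $U_n^*(g)$ follows.

The statistic $U_n^{**}(g)$ differs by $O(1/(bl))$ in $L^2$ from
\[
b^{-m}\sum_{j_1,\dots,j_m=1}^b(\nu_{j_1}\otimes\dots\otimes\nu_{j_m})g .
\]
Each summand has unconditional second moment at most $\omega_l(g)$. Two summands are conditionally independent unless their index tuples have a common entry, which happens for at most $m^2b^{2m-1}$ pairs. This proves \eqref{boot}.

Now both $U_n^*(h)$ and $U_n^{**}(h)$ are the sum of $\theta$, of $m$ times the block bootstrap mean of $h_1(X_1),\dots,h_1(X_n)$, and of the corresponding bootstrap statistic with kernel $R$. By \eqref{core} and \eqref{boot}, $bl$ times the conditional variance of the last part tends to $0$ in $L^1$. Lemma \ref{lem2} and Slutsky's lemma give the convergence of $\Var^\star[\sqrt{bl}\,\tilde U_n]$ and the conditional normal limit. By Theorem \ref{theo1}, $\sqrt n(U_n(h)-\theta)$ has the same continuous limit law, so $d_n\to0$ in probability. \qed

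\subsection{Proof of Theorem \ref{theo3}}
We first construct a process for a single sample size. The construction uses the fact that the operators which resample one member of a flag almost commute. This goes back to Garland \cite{garl} and is familiar from high dimensional expanders, see Dikstein and Dinur \cite{dd}. The way we propagate the resulting estimates is modelled on Dobrushin's contraction method.

\begin{lemma}\label{lem5}
Let $\rho>1$. For all large $n$ there are a stationary sequence $(\xi_i)$ with at most $\exp(C_\rho\log^2n)$ possible values and a symmetric kernel $\chi$ with values in $\{0,1\}$ such that
\begin{enumerate}
\item the mixing coefficients of $(\xi_i)$ satisfy $\alpha(k)\le k^{-\rho}/n$ for all $k\ge1$,
\item $E\chi(x,\xi_0)$ does not depend on $x$ and is at most $1/2$,
\item $P[\chi(\xi_i,\xi_j)=1\text{ for all }1\le i,j\le n]\ge1-1/n$.
\end{enumerate}
\end{lemma}

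Applied to the functions $\chi(x,\cdot)$, this shows that the factor $\exp(C\sqrt{\log N})$ in Lemma \ref{lem3} cannot be replaced by $\exp(o(\sqrt{\log N}))$.

\begin{proof}
\emph{Step 1: Flags.} Fix a finite field $\mathbb F$ with $\gamma:=3|\mathbb F|^{-1/2}\le1/100$. A flag is a chain $V_1\subset\dots\subset V_r$ of subspaces of $\mathbb F^{r+1}$ with $\dim V_i=i$. In this proof, $\|g\|$ and $\bar g$ are the $L^2$-norm and the mean of a function $g$ under the uniform distribution on flags. Let $\Pi_i$ be the conditional expectation given all subspaces except $V_i$, and let $Q_i={\rm Id}-\Pi_i$. Thus $\Pi_i$ is the transition operator which draws $V_i$ anew between $V_{i-1}$ and $V_{i+1}$. We claim that
\begin{equation}\label{local}
\|Q_j\Pi_ig\|\le
\begin{cases}
0,&j=i,\\
\|Q_jg\|+\gamma(\|Q_ig\|+\|Q_jg\|),&|j-i|=1,\\
\|Q_jg\|,&|j-i|\ge2 .
\end{cases}
\end{equation}
The first case is clear, and in the third case $\Pi_i$ and $\Pi_j$ commute.

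Let $|j-i|=1$, and let $\Pi$ be the conditional expectation given all subspaces except $V_i$ and $V_j$. Given those subspaces, $V_i$ and $V_j$ form a uniform incident point-line pair in a projective plane over $\mathbb F$. Every point lies on $|\mathbb F|+1$ lines, and two distinct points lie on exactly one. So the nontrivial singular values of the normalized incidence matrix equal $|\mathbb F|^{1/2}/(|\mathbb F|+1)\le\gamma/3$. For $g'=g-\Pi g$ this means that $\|\Pi_i\Pi_jg'\|$ and $\|\Pi_j\Pi_ig'\|$ are at most $\gamma\|g'\|/3$. From $g'-\Pi_i\Pi_jg'=Q_ig+\Pi_iQ_jg$ we get $\|g'\|\le\frac32(\|Q_ig\|+\|Q_jg\|)$. Since
\[
Q_j\Pi_ig=\Pi_iQ_jg+(\Pi_i\Pi_j-\Pi_j\Pi_i)g',
\]
the second case follows.

Attach to each index $i$ an independent Poisson clock of rate $p_i$, and apply $\Pi_i$ to $g$ whenever clock $i$ rings. By \eqref{local}, the vector $(\|Q_ig\|)_i$ stays dominated by a process $(u_i)_i$ with the following rule: at a ring of clock $i$, the coordinates $u_j$, $j=i\pm1$, increase by $\gamma(u_i+u_j)$, and then $u_i$ is set to $0$. The means $e_i=Eu_i$ satisfy
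\begin{equation}\label{ode}
e_i'=-p_ie_i+\gamma\sum_{|j-i|=1}p_j(e_i+e_j).
\end{equation}

Take for the moment all $p_i=1$ and $u_i(0)=\|Q_ig\|$, and put $H=\sum_iQ_i$. Then \eqref{ode} gives $\|He^{-tH}g\|\le\sum_ie_i(t)\le e^{-t/2}\sum_i\|Q_ig\|$. Any two flags are connected by changes of single subspaces, so $e^{-tH}g\to\bar g$. Integrating over $t$, we obtain
\begin{equation}\label{poinc}
\|g-\bar g\|\le2\sum_{i=1}^r\|Q_ig\|.
\end{equation}

\emph{Step 2: The process.} Let $D=\lceil C_1\log n\rceil$, with $C_1$ to be chosen, and put
\[
i_0=\lceil3D\log n\rceil,\qquad r=2i_0-1,\qquad d(i)=\min\{i,r+1-i\},\qquad p_i=e^{-d(i)/D}.
\]
Let $(V(t))_{t\in\R}$ be the stationary Markov process on flags which draws $V_i$ anew when clock $i$ rings. Given the clocks, each $V(t)$ is uniform. We observe only the two ends of the flag,
\[
\xi_k=\big(V_1(kD),V_r(kD)\big),\qquad k\in\Z .
\]
There are at most $|\mathbb F|^{2r+2}=\exp(O(\log^2n))$ such pairs. Let
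\[
\chi\big((x,y),(x',y')\big)=1\{x\subset y',\ x'\subset y\}.
\]
Invertible linear maps act transitively on the possible pairs, and a uniform hyperplane contains a given line with probability at most $1/|\mathbb F|$. This gives (2). The middle clock $i_0$ rings in $[0,nD]$ with probability at most $nDn^{-3}\le1/n$. If it does not ring, then $V_1(t)\subset V_{i_0}\subset V_r(t')$ for all $t,t'\in[0,nD]$. This gives (3).

\emph{Step 3: Past observations and the present flag.} Let $A$ be an event determined by finitely many $\xi_k$, $k\le-1$. For fixed clocks let $g(v)=P[A\,|\,V(0)=v,\text{ clocks}]$. We show that, for an absolute constant $c>0$,
\begin{equation}\label{forget}
E\|Q_jg\|\le4e^{-cD},\qquad j=1,\dots,r .
\end{equation}
The operators $\Pi_i$ are self-adjoint. So $g$ is obtained as follows: start from the constant function $1$, apply in chronological order $\Pi_i$ at each ring of clock $i$ and an indicator of $(V_1,V_r)$ at each observation, and sum over the strings of observations in $A$.

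Fix $j$ and put $\tau=e^{-4}D/p_j$. Let $\mathcal C$ be the smallest set of rings in $(-\tau,0]$ which contains all rings of the clocks $i$ with $|i-j|\le D$ and which, with a ring of clock $i$, contains all later rings of the clocks $i-1,i,i+1$. Let $\Omega$ be the event that $\mathcal C$ involves only clocks with $|i-j|\le2D$. If $\Omega$ fails, then the clocks $j+D+1,\dots,j+2D$ or the clocks $j-D-1,\dots,j-2D$ ring in this order during $(-\tau,0]$. Their rates are at most $e^2p_j$, so
\[
P(\Omega^c)\le2(e^2p_j\tau)^D/D!\le2e^{-D}.
\]

On $\Omega$ we can move the operators belonging to $\mathcal C$ to the end of the product, keeping their order. Indeed, by the definition of $\mathcal C$ they commute with all later $\Pi_i$ that do not belong to $\mathcal C$. If $d(j)>2D+1$, they do not involve the indices $1$ and $r$, so they commute with the observations. If $d(j)\le2D+1$, then $\tau<D$, and none of the observations in $A$ takes place after time $-\tau$. Thus $g$ arises by applying the operators of $\mathcal C$ to a function $\tilde g$. We have $0\le\tilde g\le1$, because $\tilde g$ is the same conditional probability with the rings of $\mathcal C$ deleted.

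Start the dominating process of Step 1 at time $-\tau$ with all coordinates equal to $1$, and keep $u_i=1$ for $|i-j|\ge D$. All rings that change one of the other coordinates belong to $\mathcal C$. Hence $\|Q_jg\|\le u_j(0)$ on $\Omega$. Neighbouring rates differ by a factor of at most $2$, so for $|i-j|<D$ equation \eqref{ode} yields
\[
e_i'\le p_i\Big(-(1-4\gamma)e_i+2\gamma\sum_{|i'-i|=1}e_{i'}\Big).
\]
For these indices $p_i\ge p_j/e$, and $\gamma\le1/100$. Therefore the function
\[
2^{|i-j|-D}+\exp\big(-p_j(t+\tau)/4\big)
\]
satisfies the reverse differential inequality. It is at least $1$ for $t=-\tau$ and for $|i-j|\ge D$. As the off-diagonal coefficients of the system are nonnegative, it dominates $e_i(t)$. So $e_j(0)\le2^{-D}+\exp(-e^{-4}D/4)$, and \eqref{forget} follows.

\emph{Step 4: Mixing.} Let $B\in\sigma(\xi_k,k\ge0)$ and $f(v)=P[B\,|\,V(0)=v]$. Given $V(0)$, the event $B$ is independent of $A$ and of the clocks before time $0$, and $g$ depends only on these clocks. By \eqref{poinc} and \eqref{forget},
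\[
|P(A\cap B)-P(A)P(B)|=|E\langle g-\bar g,f\rangle|\le8re^{-cD}.
\]
For $C_1=C_1(\rho)$ large enough, this gives $\alpha(1)\le n^{-5\rho-1}$, and hence (1) for $k\le n^5$.

By \eqref{poinc}, the reversible process $V$ has spectral gap at least $p_{i_0}/(4r)$. So for large $n$
\[
\alpha(k)\le\exp\big(-kDp_{i_0}/(4r)\big)\le\exp(-k/n^4).
\]
For $k>n^5$ this is at most $\exp(-k^{1/5})\le k^{-\rho}/n$.
\end{proof}

We now combine the sample sizes. Choose large integers $n_1,n_2,\dots$ with $n_{\nu+1}\ge n_\nu^2$, subject to one further growth condition below. Let $(\xi^\nu_i)_i$, $\nu\ge1$, be independent processes given by Lemma \ref{lem5} for $n=n_\nu$, with kernels $\chi_\nu$. Let $(\xi^0_i)_i$ be an independent sequence of fair coin tosses with values $0$ and $1$. Put $X_i=(\xi_i^\nu)_{\nu\ge0}$ and
\[
h(x,y)=x^0+y^0+\sum_{\nu\ge1}n_\nu^{-\eta}\chi_\nu(x^\nu,y^\nu).
\]
Strong mixing coefficients are subadditive over independent components (Bradley \cite[Theorem 5.1]{brad2}), so $\alpha(k)\le k^{-\rho}\sum_\nu n_\nu^{-1}\le k^{-\rho}$. By Lemma \ref{lem5}(2), $h_1(x)=x^0-1/2$, so $\sigma^2=1$.

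To embed the state space in $\ell^2$, code the values of $\xi^\nu$ by distinct binary strings of length $O(\log^2n_\nu)$, multiply these by $n_\nu^{-\eta/2}$ and write them one after another, following $x^0$. The $j$-th coordinate is then at most $Ce^{-c\sqrt j}$. On this bounded set $|h(x,y)-h(x',y)|\le\|x-x'\|^2$. So $h$ is Lipschitz, and it extends to a bounded symmetric Lipschitz kernel on $\ell^2\times\ell^2$.

For small $\varepsilon$ let $\nu$ be the first index with $\sum_{\nu'>\nu}n_{\nu'}^{-\eta}\le\varepsilon$. Then $\varepsilon\le Cn_\nu^{-\eta}$. The partition according to $(x^0,\dots,x^\nu)$ shows that $\log N(\varepsilon)\le C\log^2n_\nu=O(\log^2(1/\varepsilon))$.

Finally, write $h=h'+n_\nu^{-\eta}\chi_\nu+h''$, where $h'$ collects the components before $\nu$ and $h''$ those after $\nu$. The kernel $h'$ lives on a finite set, so $\omega_l(h'-F^2h')=O(1/l)$ by \eqref{var}. In view of \eqref{boot}, there is a constant $C_\nu$, depending only on the components before $\nu$, such that for all $2\le l\le n$
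\[
E\big(U_n(h')-F^2h'\big)^2+E\Var^\star U_n^*(h')+E\Var^\star U_n^{**}(h')\le C_\nu/n .
\]
The further growth condition is $n_\nu^\eta\ge C_\nu$.

Let $n=n_\nu$ and $\nu\to\infty$. Since $\eta<1/4$, the contribution of $h'$ to $U_n(h)-\theta$ and to $\tilde U_n-E^\star\tilde U_n$ is $o_P(n^{-\eta})$. That of $h''$ is $O(n^{-2\eta})$. With probability at least $1-1/n$, the kernel $\chi_\nu$ equals $1$ on all pairs of observations. In this case the middle term contributes at least $n^{-\eta}/2$ to $U_n(h)-\theta$ and nothing to $\tilde U_n-E^\star\tilde U_n$. Hence $P[U_n(h)-\theta\ge n^{-\eta}/3]\to1$. At $x=n^{1/2-\eta}/4$, the true distribution function tends to $0$ and the bootstrap distribution function tends to $1$ in probability. \qed

\subsection{Proof of Theorem \ref{theo4}}
We use the approximation step in the proof of Theorem \ref{theo1} with $m=1$. For each $j$ cover $\mathcal F$ by $N_{[\,]}(2^{-(1+\delta)j})$ brackets. Assign to each $f$ a bracket containing it, and let $g_j^-(f)$ and $g_j^+(f)$ be its endpoints, truncated at $\pm2^j$. Their difference is bounded by $2^{j+1}$ and has $L^1$-norm at most $2^{-(1+\delta)j}$, so its $L^s$-norm is at most $2\cdot2^{-\kappa j}$. Thus \eqref{brack} holds for every $f\in\mathcal F$, with the envelope in the truncation term.

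As $f$ varies, there are only $\exp(o(j^2))$ different functions $g_{j+1}^-(f)-g_j^-(f)$ and $g_j^+(f)-g_j^-(f)$. Lemma \ref{lem3} controls them simultaneously, with $K=2^{o(j)}$. So \eqref{tail} holds, in outer probability, for $\sup_{f\in\mathcal F}|Z_n(f-g_i^-(f))|$. With the same choice of $J$ as before, this supremum tends to $0$ in outer probability as first $n\to\infty$ and then $i\to\infty$.

For fixed $i$ there are finitely many functions $g_i^-(f)$. The finite dimensional distributions converge by Lemma \ref{lem2} and the Cram\'er--Wold device. The assertion now follows from the finite partition criterion for weak convergence in $\ell^\infty(\mathcal F)$, see \cite[Theorems 1.5.4 and 1.5.6]{vw}. \qed

\end{document}
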